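# The price of homophily in recommendation under abandonment risks: Lower bounds and matching algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xie, Wang and Lui serve users who may abandon a platform by probing each user with a conservative action and transferring data from users who respond alike. We determine, up to universal constants, the best worst-case loss per user that this homophily assumption permits. Suppose that every step ends in abandonment with probability at least $1/H$, and that a probe or a change of patience state costs at most $D$ in value. Suppose also that rewards and feedback probabilities are $L$-Lipschitz, and abandonment probabilities are $\lambda$-Lipschitz, in the probe response. For $4\le D\le H$ and $L\ge1$, the optimal loss over all finite action sets is of order
$$\min\{H,\ L^{2/7}D^{5/7}H^{4/7}+\lambda^{2/3}D^{1/3}H^{4/3}\}.$$
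The lower bound allows unlimited data from other users. The upper bound holds for every user when the set of user types is known. Otherwise it holds on average over exponentially many users served one at a time. For fixed $D,L$ and $\lambda=0$ the rate is $H^{4/7}$, while their LAR algorithm, serving users one at a time, can lose $\Omega(H^{2/3})$. For $\lambda=1$ we construct a population on which no algorithm earns more than an $O(\ln H/\sqrt H)$ fraction of the optimum.

*Keywords:* Recommendation, Transfer learning, Reinforcement learning, Minimax lower bounds

## 1. Introduction

This paper studies how much a platform can gain from past subscribers when it serves a new one who may leave at any time. Consider a newsletter that greets each subscriber with welcome coupons. It records how often the coupons are well received, and then chooses ads that worked for earlier subscribers with a similar record. Wang, Xie, Wang and Lui [1] formalize this practice. Each user is an absorbing Markov decision process (MDP), and a *homophily* assumption makes that MDP Lipschitz in the response to the coupon. Their LAR algorithm estimates the response and pools the data of nearby users.

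Two features limit any such method: (1) the platform may see arbitrarily many users, but it must recognize each of them within one lifetime, and (2) each probe uses up part of that lifetime. Example 1 describes the resulting trade-off informally.

**Example 1.** A subscriber stays for about $H$ rounds. Sending $M$ coupons costs about $M$ and locates her response in an interval of width $M^{-1/2}$. This interval can hold $K\approx M^{-1/2}/\Delta$ types, each with its own favorite ad that earns an extra $\Delta$ per round. Finding her favorite by trial costs about $K/\Delta$, and not finding it costs $H\Delta$. The three costs balance at $M=H^{4/7}$, $\Delta=H^{-3/7}$ and $K=H^{1/7}$. If the types differ in their abandonment probabilities instead, trials do not help, because she can abandon only once.

We show that this trade-off is exact. Let $H,D,L,\lambda$ be as in the abstract (see Definition 1), and put
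$$\varepsilon_1=\Big(\frac{L^2D^5}{H^3}\Big)^{1/7},\qquad \varepsilon_2=(\lambda^2DH)^{1/3},\qquad \Phi=H\min\{1,\varepsilon_1+\varepsilon_2\}.\tag{1}$$

Our contributions are the following.

- **(a)** Every algorithm loses $\Omega(\Phi)$ per user on some two-state population, even if it knows the population (Theorem 1). The first term uses an action set that grows with $H$, and the second uses three actions.
- **(b)** With absolute homophily constants, the ratio of earned to optimal reward can be $O(\ln H/\sqrt H)$ for every algorithm (Theorem 2). When users are served one at a time, LAR has a worse exponent than the optimum even if $\lambda=0$ (Theorem 3).
- **(c)** An algorithm that knows the four parameters and the set of types loses $O(\Phi)$ on every user (Theorem 4). Without the set of types, it attains the same average loss over exponentially many users served one at a time (Theorem 5).

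Section 2 reviews related work and Section 3 gives the model. Section 4 presents the lower bounds and Section 5 the matching algorithm. Section 6 concludes. All proofs are in Appendix A.

## 2. Related works

Abandonment has been modeled by thresholds [2], by bandits with departing users of hidden type [3], and by bandits with an engagement state [4]. These models do not assume that behavior is Lipschitz in a probe response. That assumption comes from [1], which proves accuracy and stability guarantees for LAR but no lower bound.

With a known set of types, our problem is related to latent bandits [5], where Galozy and Nowaczyk [6] study information-gathering arms, and to test-time regret in meta reinforcement learning [7,8]. For $K$ known MDPs of diameter $D$ and horizon $H$, Chen et al. [7] prove an $\Omega(\sqrt{DKH})$ lower bound. Mutti and Tamar [8] obtain logarithmic regret under separation conditions. Azar, Lazaric and Brunskill [9] compete with $K$ given policies at regret $\tilde O(D\sqrt{KH})$, where $D$ bounds the span. Azizi et al. [10] learn a shortlist of arms across tasks. Here the number of types is unbounded, the types are not separated, and the learner shortens its list by paying for probes.

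The exponent $2/3$ is familiar from Lipschitz bandits [11] and from partial monitoring with costly information [12]. Our exponent $4/7$ arises when the two mechanisms are combined. Lattimore [13] found the same exponent in a different problem, partial monitoring with Rustichini's regret.

We borrow several techniques. The lower bound builds on the two-state MDP of Jaksch, Ortner and Auer [14] and the averaging argument of Auer et al. [15]. The falling price in our algorithm is inspired by Weber's prevailing charge [16]. Its fixed credit acts like the inverse-count bonus of Simchi-Levi, Zheng and Zhu [17], and its unequal credits resemble the unbalanced exploration of Lattimore [18].

## 3. Model and problem formulation

We first describe a single user, then the populations that we allow, and finally the learning problem.

### 3.1. The user model

As in [1], a user has a patience state in $\mathcal S=\{0,\dots,S\}$, where $S\ge1$, and starts at $S$. The finite action set $\mathcal A$ contains a conservative action $0$.

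When action $a$ is taken in state $s$, a user of type $u$ abandons with probability $h_u(s,a)$ and yields nothing further. Otherwise she gives positive feedback with probability $f_u(s,a)$ and negative feedback with the remaining probability. Her state moves up or down by one accordingly, truncated to $\mathcal S$. The platform observes the feedback and a reward in $[0,1]$, whose mean given that she stays is $m_u(s,a)$.

Let $\bar P_u$ be the transition kernel given that she stays. The optimal values satisfy
$$V_u(s)=\max_a Q_u(s,a),\qquad Q_u=(1-h_u)(m_u+\bar P_uV_u).$$
A *probe* is a play of action $0$ in state $S$. The *probe response* is $q_u=f_u(S,0)$.

### 3.2. The population model

**Definition 1.** Let $4\le D\le H$, $L\ge1$ and $\lambda\ge0$. A set of types with common $\mathcal S$ and $\mathcal A$ belongs to $\mathcal C(H,D,L,\lambda)$ if the following hold for all types $u,w$.

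1. *Abandonment.* Everywhere, $h_u\ge1/H$.
2. *Recovery.* We have $\max_sV_u(s)-\min_sV_u(s)\le D$. If action $0$ is played repeatedly from $S$, the user abandons before her next visit to $S$ with probability at most $D/H$.
3. *Homophily.* Everywhere, $|f_u-f_w|$ and $|m_u-m_w|$ are at most $L|q_u-q_w|$, and $|h_u-h_w|\le\lambda|q_u-q_w|$.

Here $1/H$ plays the role of $\gamma$ in [1, Theorem 1], which we take to be positive. It gives $0\le V_u\le H-1$. Recovery always holds with $D=H$. It holds with $D=O(1)$ if $S$ is fixed, $h_u=O(1/H)$, and $f_u$ is bounded away from $0$ and $1$.

The third condition is [1, Definition 4] with a separate constant for abandonment. To see this, read the norms there entrywise, and suppose that $h_u\le1/2$ and that $h_u(S,0)$ is common to all users. A $(\rho,\varrho)$-bounded population then satisfies condition 3 with $L=1+4(\rho+\varrho)$ and $\lambda=\varrho$. Conversely, condition 3 makes the population $(\rho,\varrho)$-bounded with $\rho=\varrho=2(L+\lambda)$. All our hard populations meet both side conditions, so the lower bounds apply under the assumption of [1].

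### 3.3. The learning problem

An algorithm may use the entire history of all users. Its loss on a user of type $u$ is
$$\mathrm{Loss}_u=V_u(S)-V_u^{\mathrm{Algo}}(S),$$
where $V_u^{\mathrm{Algo}}(S)$ is the expected total reward that it earns from her.

**Problem 1.** How small can the loss per user be over $\mathcal C(H,D,L,\lambda)$ when data from other users are unlimited?

## 4. General lower bound framework

We construct three families of populations and analyze them with one testing lemma. Throughout this section, types are drawn independently from a distribution known to the algorithm. The number of users and their arrival times are arbitrary but independent of the types.

### 4.1. Hard population design

Take $S=1$, actions $\{0,1,\dots,K\}$ with $K\ge2$, and $p=1/D$. Call the actions $1,\dots,K$ *ordinary*. The base type $0$ has $h_0\equiv1/H$ and behaves as follows when she stays.

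- In state $0$, every action has reward $0$ and positive-feedback probability $p$.
- In state $1$, every action has reward $1$. Ordinary actions have negative-feedback probability $p$, and the probe response is $q_0=1/4$.

For $1\le j\le K$, type $j$ has probe response $q_j=1/4+j\sigma$. It differs from the base type in one further place, which depends on the family.

| Family | Change for type $j$ in state $1$ | Spacing $\sigma$ |
|---|---|---|
| F (feedback) | action $j$ has negative-feedback probability $p(1-\Delta)$ | $\Delta/(DL)$ |
| A (abandonment), $K=2$ | action $3-j$ has abandonment probability $(1+\Delta)/H$ | $\Delta/(\lambda H)$ |
| R (reward), $K=2$ | action $3-j$ has reward $1-\Delta$ | $\Delta/L$ |

Let $\nu$ give mass $1/2$ to type $0$ and mass $1/(2K)$ to each other type. The *gap* of $(s,a)$ for type $u$ is $V_u(s)-Q_u(s,a)$.

**Lemma 1.** *Suppose $0<\Delta\le1/2$ and $K\sigma\le1/4$. Family A belongs to $\mathcal C(H,D,L,\lambda)$, and families F and R belong to $\mathcal C(H,D,L,0)$. Every type has optimal value at least $(H-1)/2$ and probe gap at least $3D/64$. For type $j\ge1$, every action other than $j$ has gap at least $3\Delta/16$ in state $1$.*

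Call an algorithm *reward-blind* if its actions for a user do not depend on that user's own rewards. It may use all of her feedback.

**Lemma 2.** *Let $D/H\le\varepsilon\le1$ and $\Delta=\varepsilon/24$. Suppose that*
$$K\sigma\le\tfrac18\sqrt{D/(\varepsilon H)},\tag{2}$$
*and, in family F, also that $K\ge2\varepsilon^2H/D$. Under $\nu$, every algorithm has expected loss at least $2^{-15}\varepsilon H$ on each user in families F and A. The same holds for every reward-blind algorithm in family R.*

Condition (2) says that an affordable number of probes cannot separate the types. The condition on $K$ says that trying the ordinary actions cannot separate them either.

### 4.2. Limits on every algorithm

**Theorem 1.** *For all parameters in Definition 1, there is a distribution on a finite population in $\mathcal C(H,D,L,\lambda)$, with $S=1$, under which every algorithm has expected loss at least $2^{-16}\Phi$ on each user.*

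Theorem 1 shows that no amount of transferred data removes the loss. Family F uses $O(L^{4/7}D^{3/7}H^{1/7})$ actions, and its types differ by feedback alone. Family A gives a loss linear in $H$ once $\lambda\ge(DH)^{-1/2}$.

For constant $\lambda$, even a constant fraction of the optimum can be out of reach. This fraction is the performance measure in the simulations of [1].

**Theorem 2.** *For every integer $H\ge16$, there is a population in $\mathcal C(H,4,1,1)$ with $S=1$ and $\lfloor\sqrt H\rfloor+1$ actions such that every type has optimal value at least $(H-1)/2$. Under the uniform distribution on its types, every algorithm earns at most $50\sqrt H\ln H$ per user in expectation.*

### 4.3. A further limit on LAR

LAR uses a user's own history only to read her state and estimate her probe response. Her own data are excluded from the pooled estimates [1, Eqs. (3)–(6)]. When users are served one at a time, LAR is therefore reward-blind for every selection radius, iteration count and exploration rate.

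**Theorem 3.** *There is a distribution on a three-type, three-action population in $\mathcal C(H,D,L,0)$ under which every reward-blind algorithm has expected loss at least*
$$2^{-15}\min\{H,\ L^{2/3}D^{1/3}H^{2/3}\}$$
*on each user.*

For fixed $D$ and $L$, LAR can thus lose $\Omega(H^{2/3})$ on a class where Section 5 attains $O(H^{4/7})$.

## 5. The Probe-and-Auction algorithm

Our algorithm transfers a list of policies from similar types. It has two components: an `Auction` that selects among policies within one lifetime, and a probing stage that decides how much credit each policy receives.

### 5.1. The `Auction` algorithm

The input consists of finitely many deterministic stationary policies $\pi_k$, integers $n_k\ge0$, and a table $\hat h\ge1/H$ of estimated abandonment probabilities. A policy keeps control while its credit and earnings can pay a price $v$ for each unit of abandonment risk that it has incurred. When no policy can pay, the price falls.

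**Algorithm 1** (`Auction`).

1. Set $G_k=Z_k=0$ for all $k$. Create a *slot* $(k,v)$ for each $k$ and each $v\in\{iH/(n_k+1):1\le i\le n_k\}$.
2. Open the slots one at a time, in nonincreasing order of $v$.
3. In slot $(k,v)$ and current state $s$, test whether
$$6Dn_k+G_k\ \ge\ v\big(Z_k+\hat h(s,\pi_k(s))\big).\tag{3}$$
If so, play $\pi_k(s)$, add the reward to $G_k$, add $\hat h(s,\pi_k(s))$ to $Z_k$, and test again. Otherwise close the slot.
4. After the last slot closes, play action $0$.

**Lemma 3.** *Let $h_u\ge1/H$. Suppose that an index $j$, a number $v^\circ\le H$ and a function $g:\mathcal S\to[0,D]$ satisfy*
$$m_u(s,a)+\bar P_ug(s,a)-g(s)\ge v^\circ\hat h(s,a)\quad\text{for all }s\text{ and }a=\pi_j(s).\tag{4}$$
*Then, from any state, `Auction` earns in expectation at least*
$$v^\circ-\frac{3H}{n_j+1}-6D\sum_kn_k-H^2\|\hat h-h_u\|_\infty.$$

Lemma 3 assumes nothing about the other policies. With $K$ policies and $n_k=\lfloor\sqrt{H/(DK)}\rfloor$, the two middle terms total at most $9\sqrt{DKH}$. This has the order of the fixed-horizon lower bound in [7], with no logarithmic factor.

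### 5.2. Probing and transfer

If $\Phi=H$, every algorithm has loss at most $\Phi$, and we simply play action $0$. Otherwise set
$$\varepsilon=\varepsilon_1+\varepsilon_2,\qquad M=\lceil\varepsilon H/D\rceil,\qquad\sigma=\min\{\varepsilon/(DL),\,M^{-1/2}\}.$$
Divide the responses into cells $I_k=[k\sigma,(k+1)\sigma)$ for integers $0\le k\le1/\sigma$.

For each cell that contains the response of some type, choose one such type $w_k$. Record an optimal policy $\pi_k$ for $w_k$, and the table $\hat h_k$ obtained by rounding $h_{w_k}$ up to multiples of $H^{-2}$. We call these records the *catalogue*.

**Algorithm 2** (Probe-and-Auction).

1. Play action $0$ until $M$ probes have been made and the user is back at $S$. Let $\hat q$ be the fraction of probes with positive feedback.
2. Give each cell in the catalogue the integer
$$n_k=\Big\lfloor\frac{1}{\varepsilon\,(1+M(k\sigma-\hat q)^2)}\Big\rfloor.$$
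3. Let $\hat k$ minimize $|k\sigma-\hat q|$ over the catalogue. Run `Auction` with $(\pi_k)$, $(n_k)$ and $\hat h=\hat h_{\hat k}$.

**Theorem 4.** *For every population in $\mathcal C(H,D,L,\lambda)$, Algorithm 2 with that population's catalogue has $\mathrm{Loss}_u\le60\Phi$ for every type $u$.*

The bound does not depend on the number of states, actions or types. The catalogue itself can be learned by running a bandit algorithm across users.

**Theorem 5.** *Suppose that $U$ users are served one at a time, and that their types form any fixed sequence from an unknown population in $\mathcal C(H,D,L,\lambda)$. If $\Phi<H$, an algorithm that knows only $\mathcal S,\mathcal A,H,D,L,\lambda$ and $U$ has average loss at most*
$$60\Phi+1+3\lceil H\ln H\rceil\sqrt{\frac{J\ln J}{U}},\qquad J=\Big(1+\big(|\mathcal A|\lceil H^2\rceil^{|\mathcal A|}\big)^{S+1}\Big)^{1+1/\sigma}.$$

Theorems 1, 4 and 5 answer Problem 1. Table 1 shows the regimes.

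**Table 1.** Optimal loss per user for fixed $D$ and $L$.

| Variation in abandonment | Order of the loss |
|---|---|
| $\lambda\le H^{-8/7}$ | $H^{4/7}$ |
| $H^{-8/7}\le\lambda\le H^{-1/2}$ | $\lambda^{2/3}H^{4/3}$, which is $H^{2/3}$ at $\lambda=1/H$ |
| $\lambda\ge H^{-1/2}$ | $H$ |

**Impact of the number of actions.** The action set must grow for the exponent $4/7$ to appear. If $\lambda=0$ and the population is known, one can run `Auction` on all $|\mathcal A|^{S+1}$ policies with the common table $h$. This loses $O(\sqrt H)$ for fixed $\mathcal S$, $\mathcal A$ and $D$. The abandonment term, in contrast, is already forced by three actions.

## 6. Conclusion

The optimal worst-case loss per user under probe-based homophily is $\Theta(\Phi)$. It is $o(H)$ exactly when $L^2D^5=o(H^3)$ and $\lambda^2DH=o(1)$. A constant Lipschitz bound on abandonment probabilities is therefore too weak for near-optimal personalization, however many users have been observed.

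The number of users required by Theorem 5 is exponential, and we do not know whether polynomially many suffice. We also do not claim that the ratio in Theorem 2 is tight.

## Appendix A. Proofs

### A.1. Preliminaries

**Uninterrupted paths.** Generate an infinite path $(s_t,a_t,R_t)_{t\ge1}$, together with its feedback, by running the algorithm as though the user always stayed. Then draw the abandonment step $T$ with
$$\Pr(T=t\mid T\ge t,\text{path})=h_u(s_t,a_t).$$
The platform earns $\sum_{t<T}R_t$, and this reproduces the true process. The law of the path does not involve $h_u$. Moreover,
$$\mathbb E[T\mid\text{path}]\le H,\qquad\mathbb E\Big[\sum_{t\le T}h_u(s_t,a_t)\,\Big|\,\text{path}\Big]=\sum_t\Pr(T=t\mid\text{path})=1.\tag{5}$$
Telescoping the Bellman equation gives
$$\mathrm{Loss}_u=\mathbb E\sum_{t\le T}\big(V_u(s_t)-Q_u(s_t,a_t)\big).\tag{6}$$

**Other users.** Fix one user in the setting of Section 4. The other users' types and random responses can be generated independently of her type. A randomized single-user algorithm can therefore simulate them. It suffices to prove the lower bounds for single-user algorithms.

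**Divergences.** We use the chain rule for relative entropy, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. In particular,
$$\mathrm{kl}(x,y)\le\tfrac{16}{3}(x-y)^2\qquad\text{for }y\in[1/4,1/2].\tag{7}$$

### A.2. Proof of Lemma 1

Consider the policy that plays $j$ in state $1$ for type $j\ge1$, or any ordinary action for type $0$. Let $p'\le p$ be its negative-feedback probability in state $1$. Write $V$ for its value, $d=V(1)-V(0)$ and $\beta=1-1/H\ge3/4$. Then
$$V(1)=\beta(1+V(1)-p'd),\qquad V(0)=\beta(V(0)+pd).$$
Solving gives
$$d=\Big(\frac1{H-1}+p+p'\Big)^{-1}\in[D/4,D],\qquad V(1)=(H-1)(1-p'd).$$
Since $p'd\le p'/(p+p')\le1/2$, we have $V(1)\ge(H-1)/2$.

We now compute the gaps relative to $V$. They vanish in state $0$. Since $q_j\le1/2$ and $p'\le1/4$, the probe has gap
$$\beta(1-q_j-p')d\ge3D/64\ge3\Delta/16.$$
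For type $0$, all ordinary actions have gap zero. For type $j\ge1$, an ordinary action other than $j$ has gap

- $\beta p\Delta d\ge3\Delta/16$ in family F;
- $(\Delta/H)\,V(1)/\beta\ge\Delta/2$ in family A;
- $\beta\Delta\geq 3\Delta/4$ in family R.

All gaps are nonnegative, so $V$ is the optimal value function. Its span is $d\le D$.

An uninterrupted excursion from state $1$ under action $0$ has expected length $1+(1-q_j)D\le D$. Each of its steps has abandonment probability $1/H$, so the recovery condition holds.

Finally, the responses of distinct types differ by at least $\sigma$. Away from the probe, their parameters differ by at most $p\Delta=L\sigma$ in family F, $\Delta/H=\lambda\sigma$ in family A, and $\Delta=L\sigma$ in family R. At the probe, homophily holds because $L\ge1$. ∎

### A.3. Proof of Lemma 2

Condition (2) and $\varepsilon\ge D/H$ give $K\sigma\le1/8$, so Lemma 1 applies.

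Let $\tau=\lceil H/4\rceil\le H$. Let $P_j$ be the law of the states, actions and feedback in the first $\tau$ steps of the uninterrupted path of type $j$. In families F and A, the rewards are the same function of these variables for all types. In family R, the algorithm ignores the rewards.

Let $N_a$ count the plays of $a$ in state $1$ during these steps, and put $N=\sum_{a=0}^KN_a$. All abandonment probabilities are at most $2/H$. Hence $\Pr(T\ge t\mid\text{path})\ge1/2$ for $t\le\tau$. By (6) and Lemma 1,
$$\mathrm{Loss}_0\ge\frac{3D}{128}\,\mathbb E_0N_0,\qquad\mathrm{Loss}_j\ge\frac{3\Delta}{32}\,\mathbb E_j[N-N_j]\quad(j\ge1).\tag{8}$$

*Case 1: $\mathbb E_0N_0\ge\Delta\tau/D$.* Then $\mathrm{Loss}_0\ge3\Delta\tau/128$.

*Case 2: $\mathbb E_0N_0<\Delta\tau/D$.* The path starts in state $1$, so it makes no more moves from $0$ to $1$ than from $1$ to $0$. Taking expectations gives
$$p(\tau-\mathbb E_0N)\le p\,\mathbb E_0N+\mathbb E_0N_0.$$
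Thus $\mathbb E_0N\ge(1-\Delta)\tau/2\ge\tau/4$, and
$$\frac1K\sum_{j=1}^K\mathbb E_0[N-N_j]\ge\Big(1-\frac1K\Big)\mathbb E_0N\ge\frac\tau8.\tag{9}$$

We bound $\mathrm{KL}(P_0\|P_j)$ by the chain rule. By (7) and (2), the probes contribute at most
$$\frac{\Delta H}{D}\cdot\frac{16}{3}(K\sigma)^2\le\frac1{288}.$$
There is no other contribution in families A and R. In family F, action $j$ contributes
$$\mathbb E_0N_j\cdot\mathrm{kl}(p,p(1-\Delta))\le\frac{8\Delta^2}{3D}\,\mathbb E_0N_j.$$
The average of this over $j$ is at most $8\Delta^2H/(3DK)\le1/432$.

The average relative entropy is therefore below $1/128$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/16$. Since $0\le N-N_j\le\tau$, (9) gives
$$\frac1K\sum_{j=1}^K\mathbb E_j[N-N_j]\ge\frac{\tau}{16}.$$
By (8), the average loss of types $1,\dots,K$ is at least $3\Delta\tau/512$.

In either case, the expected loss under $\nu$ is at least $3\Delta\tau/1024\ge2^{-15}\varepsilon H$. ∎

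### A.4. Proofs of Theorems 1 and 3

*Family F.* Take $\varepsilon=\min\{1,\varepsilon_1\}$, and note that $\varepsilon\ge(D/H)^{3/7}\ge\sqrt{D/H}$. Choose $K=\lceil2\varepsilon^2H/D\rceil$, so that $2\le K\le3\varepsilon^2H/D$. Then
$$K\sigma\le\frac{\varepsilon^3H}{8D^2L}\le\frac18\sqrt{\frac D{\varepsilon H}},$$
where the last step is equivalent to $\varepsilon^7\le L^2D^5/H^3$. Lemma 2 gives loss at least $2^{-15}H\min\{1,\varepsilon_1\}$.

*Family A.* If $\varepsilon_2>\varepsilon_1$, take $\varepsilon=\min\{1,\varepsilon_2\}\ge D/H$. Here $K\sigma=\varepsilon/(12\lambda H)$, and $\varepsilon^3\le\lambda^2DH$ implies (2). Lemma 2 gives loss at least $2^{-15}H\min\{1,\varepsilon_2\}$.

The larger of the two bounds is at least $2^{-16}\Phi$, which proves Theorem 1.

*Family R.* Take $\varepsilon=\min\{1,(L^2D/H)^{1/3}\}\ge D/H$. Here $K\sigma=\varepsilon/(12L)$, and $\varepsilon^3\le L^2D/H$ implies (2). Lemma 2 proves Theorem 3. ∎

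### A.5. Proof of Theorem 2

Start from the base type with $D=4$ and $K=\lfloor\sqrt H\rfloor$, and change the probe reward to $0$. For $1\le j\le K$, define type $j$ by
$$q_j=\frac14+\frac jH,\qquad h_j(1,a)=\frac{1+|a-j|}{H}\quad(1\le a\le K).$$
Homophily holds with $L=\lambda=1$. The computation in A.2 shows that action $j$ is optimal in state $1$, that $V_j(1)\ge(H-1)/2$, and that recovery holds with $D=4$.

For $i\ge1$, let $P_j$ be the law of the first $iH$ steps of the uninterrupted path. Let $P_0$ be the corresponding law for $q_0=1/4$, and put $\Lambda_j=dP_j/dP_0$. By (7),
$$\mathrm{KL}(P_{j-1}\|P_j)\le\frac{16i}{3H},\qquad\text{so}\qquad\mathbb E_0|\Lambda_j-\Lambda_{j-1}|\le4\sqrt{i/H}.$$
Summing over $j$ gives
$$\mathbb E_0\max_{j\le K}\Lambda_j\le1+4\sqrt i.\tag{10}$$

Only ordinary plays in state $1$ earn reward. Fix a path, suppose that the $k$th such play occurs at time $t$, and let $a^1,\dots,a^k$ be the actions of these plays. Type $j$ survives step $t$ with probability
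$$\omega_j(t)\le e^{-t/H}\exp\Big(-\frac1H\sum_{l=1}^k|a^l-j|\Big).$$
By convexity of the exponential,
$$\sum_j\omega_j(t)\le\frac{e^{-t/H}}k\sum_{l=1}^k\sum_je^{-k|a^l-j|/H}\le e^{-t/H}\Big(1+\frac{2H}k\Big).$$

The block $(i-1)H<t\le iH$ contains at most $H$ such plays, with distinct indices $k$. On every path, the last expression therefore sums over the block to at most $e^{-(i-1)}H(3+2\ln H)$. Change measure to $P_0$ in each block and apply (10). The expected reward under the uniform distribution is at most
$$\frac{H(3+2\ln H)}K\sum_{i\ge1}e^{-(i-1)}(1+4\sqrt i)\le\frac{12H(3+2\ln H)}K\le50\sqrt H\ln H.$$
The last step uses $H\ge16$ and $K\ge\frac34\sqrt H$. ∎

### A.6. Proof of Lemma 3

Work on the uninterrupted path. Let $v_\infty$ be the price of the slot that opens and never closes, with $v_\infty=0$ if every slot closes.

**Step 1: the platform earns nearly $\mathbb Ev_\infty$.** Suppose $v_\infty>0$. Then every step is played in a slot whose price is at least $v_\infty$. For each policy used by time $T$, apply (3) at its last use up to that time. The earnings on the left of (3) come from steps before $T$. Summing over the policies gives
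$$\sum_{t<T}R_t\ge v_\infty\sum_{t\le T}\hat h(s_t,a_t)-6D\sum_kn_k.$$
This also holds when $v_\infty=0$. Since $v_\infty\le H$ is determined by the path, (5) shows that the expected reward is at least
$$\mathbb Ev_\infty-H^2\|\hat h-h_u\|_\infty-6D\sum_kn_k.$$

Put $\delta=H/(n_j+1)$. It remains to prove $\mathbb Ev_\infty\ge v^\circ-3\delta$. This is immediate if $v^\circ\le0$ or $n_j=0$, so assume otherwise.

**Step 2: a one-step inequality.** Fix a slot $(j,v)$ with $v<v^\circ$. Put
$$\eta=\frac{v^\circ-v}{2DH},\qquad\psi=1-\eta g.$$
Then $\eta D\le1/2$ and $1-\eta D\le\psi\le1$.

Consider a step of $\pi_j$ from state $s$, with action $a$, reward $R$ and next state $s'$. Write $c=v\hat h(s,a)$. By (4) and $\hat h\ge1/H$,
$$m_u(s,a)+\bar P_ug(s,a)\ge g(s)+c+2D\eta.$$
Using $e^{-\eta R}\le1-\eta R+\eta^2/2$ and $Rg(s')\le D$, we obtain
$$\begin{aligned}
\mathbb E[e^{-\eta R}\psi(s')]&\le1-\eta\big(m_u(s,a)+\bar P_ug(s,a)\big)+\eta^2(D+\tfrac12)\\
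&\le1-\eta g(s)-\eta c\ \le\ \psi(s)e^{-\eta c}.
\end{aligned}\tag{11}$$

**Step 3: the slot $(j,v)$ rarely closes.** Keep $v$ fixed, and let $i$ count the closed slots of policy $j$. Define
$$W=e^{-\eta(G_j-vZ_j)}(1-\eta D)^i\times\begin{cases}\psi(s)&\text{while a slot of policy }j\text{ is open},\\1&\text{otherwise}.\end{cases}$$
Opening or closing a slot cannot increase $W$, because $1-\eta D\le\psi\le1$. Steps of other policies leave it unchanged. By (11), steps of $\pi_j$ do not increase it in conditional expectation. Thus $W$ is a nonnegative supermartingale that starts at $1$.

Inequality (4) implies $v\hat h(s,\pi_j(s))\le1+D\le2D$. When slot $(j,v)$ closes, the failure of (3) therefore gives
$$vZ_j-G_j>6Dn_j-2D.$$
Also $i\le n_j$ and $1-\eta D\ge e^{-2\eta D}$. Hence, just after the slot closes,
$$W\ge e^{\eta D(4n_j-2)}\ge e^{\eta D(n_j+1)}=e^{(v^\circ-v)/(2\delta)}.$$
If the slot never closes, then $v_\infty\ge v$. The maximal inequality for nonnegative supermartingales now gives
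$$\Pr(v_\infty<v)\le e^{-(v^\circ-v)/(2\delta)}.$$

**Step 4: integration.** For $\delta<y<v^\circ$, policy $j$ has a slot with price in $[v^\circ-y,\,v^\circ-y+\delta)$. Therefore
$$\Pr(v^\circ-v_\infty>y)\le e^{-(y-\delta)/(2\delta)}.$$
For $y\ge v^\circ$ this probability is zero. Integrating over $y$ gives $\mathbb E(v^\circ-v_\infty)^+\le3\delta$. ∎

### A.7. Proof of Theorem 4

Assume $\Phi=\varepsilon H<H$, and fix a type $u$. Draw her $M$ probe outcomes in advance as independent Bernoulli$(q_u)$ variables. Then $\hat q$ is defined even if she leaves during probing. Put $z=|\hat q-q_u|+\sigma$. Since $\sigma\le M^{-1/2}$,
$$\mathbb Ez^2\le\frac9{4M},\qquad\mathbb Ez\le\frac3{2\sqrt M}.\tag{12}$$

Let $q_u\in I_j$ and $w=w_j$. Both $j\sigma$ and $\hat k\sigma$ lie within $z$ of $\hat q$. So the response of $w_{\hat k}$ lies within $3z$ of both $q_u$ and $q_w$, and
$$\|\hat h-h_u\|_\infty,\ \|\hat h-h_w\|_\infty\le\kappa:=3\lambda z+H^{-2}.$$

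**Step 1: the policy $\pi_j$ satisfies (4).** Put $b=\min_sV_w(s)$ and $g=V_w-b$, which takes values in $[0,D]$. At $(s,\pi_j(s))$, the Bellman equation for $w$ gives
$$m_w+\bar P_wg-g=h_w(m_w+\bar P_wV_w)\ge bh_w\ge b\hat h-H\kappa.$$
At every state–action pair, homophily gives
$$|(m_u+\bar P_ug)-(m_w+\bar P_wg)|\le L\sigma(1+D)\le2DL\sigma.\tag{13}$$
Since $\hat h\ge1/H$, inequality (4) holds with
$$v^\circ=b-2HDL\sigma-H^2\kappa.$$

**Step 2: $b$ is close to the optimum for $u$.** By (13) and $m_u+\bar P_uV_w\le H$, every $(s,a)$ satisfies
$$(1-h_u)(m_u+\bar P_uV_w)\le V_w(s)+2DL\sigma+H\lambda\sigma.$$
Sum this along an optimal trajectory of $u$, whose expected length is at most $H$. Since $V_w(S)\le b+D$,
$$V_u(S)\le b+D+2HDL\sigma+H^2\lambda\sigma.$$

**Step 3: the loss after probing.** By the definition of $n_k$,
$$\frac{H}{n_j+1}\le\varepsilon H(1+Mz^2),$$
and, comparing the sum with an integral,
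$$\sum_kn_k\le\frac2\varepsilon\sum_{i\ge0}\frac1{1+M\sigma^2i^2}\le\frac1\varepsilon\Big(2+\frac{3.15}{\sigma\sqrt M}\Big)\le\frac{5.15}{\varepsilon\sigma\sqrt M}.$$
Combine these bounds with Lemma 3 and Steps 1 and 2. Given $\hat q$ and survival of the probing stage, the expected reward from then on is at least $V_u(S)-\ell$, where
$$\ell=D+2+4HDL\sigma+7\lambda H^2z+3\varepsilon H(1+Mz^2)+\frac{31D}{\varepsilon\sigma\sqrt M}.$$

By recovery, the user leaves during probing with probability at most $MD/H$. Rewards are nonnegative and $\ell\ge0$, so
$$\mathrm{Loss}_u\le MD+\mathbb E\ell.$$

**Step 4: collecting terms.** We have $\varepsilon\ge\varepsilon_1\ge\sqrt{D/H}$. Hence $D\le D/\varepsilon\le\varepsilon H$ and $MD\le2\varepsilon H$. Also $HDL\sigma\le\varepsilon H$. Since $M\ge\varepsilon H/D$, the inequalities $\varepsilon\ge\varepsilon_2$ and $\varepsilon\ge\varepsilon_1$ give, respectively,
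$$\frac{\lambda H^2}{\sqrt M}\le\varepsilon H,\qquad\frac D{\varepsilon\sigma\sqrt M}=\max\Big\{\frac D\varepsilon,\ \frac{D^2L}{\varepsilon^2\sqrt M}\Big\}\le\varepsilon H.$$
Using (12),
$$\mathrm{Loss}_u\le(2+2+4+10.5+9.75+31)\,\varepsilon H\le60\Phi.\qquad∎$$

### A.8. Proof of Theorem 5

A catalogue either omits a cell or assigns it a policy and a table. The table entries are multiples of $H^{-2}$ between $1/H$ and $\lceil H^2\rceil/H^2$. There are at most $J$ nonempty catalogues, and Algorithm 2 is well defined for each of them.

We use the following result [15, Corollary 3.2]. For at most $J$ arms and any fixed table of payoffs in $[0,1]$ over $U$ rounds, suitably tuned Exp3 has expected regret at most $2.63\sqrt{UJ\ln J}$ against the best arm.

Treat catalogues as arms and users as rounds. Let $C=\lceil H\ln H\rceil$, and report the payoff $\min\{X,C\}/C$, where $X$ is the user's total reward. Since $X\le T-1$,
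$$\mathbb E(X-C)^+\le H(1-1/H)^C\le1.$$
Draw the outcome of every user under every catalogue in advance, and apply the Exp3 bound conditionally on this table. The average expected reward is then at least that of the population's true catalogue, minus $1+3C\sqrt{J\ln J/U}$. Theorem 4 bounds the loss of the true catalogue by $60\Phi$ on each user. ∎

## References

[1] X. Wang, H. Xie, P. Wang, J.C.S. Lui, Optimizing recommendations under abandonment risks: Models and algorithms, Perform. Eval. 161 (2023) 102351.

[2] S. Schmit, R. Johari, Learning with abandonment, in: ICML, 2018.

[3] O. Ben-Porat, L. Cohen, L. Leqi, Z.C. Lipton, Y. Mansour, Modeling attrition in recommender systems with departing bandits, in: AAAI, 2022.

[4] Z. Yang, X. Liu, L. Ying, Exploration, exploitation, and engagement in multi-armed bandits with abandonment, arXiv:2205.13566.

[5] J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, C. Boutilier, Latent bandits revisited, in: NeurIPS, 2020.

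[6] A. Galozy, S. Nowaczyk, Information-gathering in latent bandits, arXiv:2207.03635.

[7] X. Chen, J. Hu, C. Jin, L. Li, L. Wang, Understanding domain randomization for sim-to-real transfer, in: ICLR, 2022.

[8] M. Mutti, A. Tamar, Test-time regret minimization in meta reinforcement learning, in: ICML, 2024.

[9] M.G. Azar, A. Lazaric, E. Brunskill, Regret bounds for reinforcement learning with policy advice, in: ECML PKDD, 2013.

[10] M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, M. Ghavamzadeh, Non-stationary bandits and meta-learning with a small set of optimal arms, arXiv:2202.13001.

[11] R. Kleinberg, Nearly tight bounds for the continuum-armed bandit problem, in: NIPS, 2004.

[12] G. Bartók, D.P. Foster, D. Pál, A. Rakhlin, C. Szepesvári, Partial monitoring: Classification, regret bounds, and algorithms, Math. Oper. Res. 39 (4) (2014) 967–997.

[13] T. Lattimore, Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret, in: COLT, 2022.

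[14] T. Jaksch, R. Ortner, P. Auer, Near-optimal regret bounds for reinforcement learning, J. Mach. Learn. Res. 11 (2010) 1563–1600.

[15] P. Auer, N. Cesa-Bianchi, Y. Freund, R.E. Schapire, The nonstochastic multiarmed bandit problem, SIAM J. Comput. 32 (1) (2002) 48–77.

[16] R. Weber, On the Gittins index for multiarmed bandits, Ann. Appl. Probab. 2 (4) (1992) 1024–1033.

[17] D. Simchi-Levi, Z. Zheng, F. Zhu, A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits, arXiv:2206.02969.

[18] T. Lattimore, The Pareto regret frontier for bandits, in: NIPS, 2015.
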